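# THE EFFECTIVE DIMENSION OF IMPORTANCE-DRIVEN CALIBRATION: THE COST OF WEAK PARAMETERS UNDER A MATÉRN PRIOR

Claude

*Autonomous unpublished manuscript*

Calibration methods that rank parameters by importance presume that weak parameters add little to the cost of optimization. Their regret bounds, however, vanish only when those parameters have no influence at all. We quantify the cost of weak parameters for a noise-free loss equal to a known trend plus a Gaussian process. The process has a radial Matérn kernel of smoothness $\nu>2$ and inverse lengthscales $w_1,\dots,w_D\in(0,1]$. Cost is the number of simulator runs needed to come within $1/D$ of the global minimum with fixed probability, for the least favorable feasible set and trend. The cost is polynomial in $D$ if $\sum_k w_k^{2-2/\nu}$ is bounded. It is at most quasi-polynomial if and only if this sum is at most polylogarithmic. If $d_I$ parameters have importance of order one and the others satisfy $\sum_{k>d_I}w_k^2\le1$, the logarithm of the cost is
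$$1+d_I+\Big(\sum_{k>d_I}w_k^{2-2/\nu}\Big)^{\nu/(\nu+1)},$$
up to factors of order $\log D$ and an additive constant. The upper bounds hold for every compact feasible set and continuous trend, and the design attaining them has bounded cumulative regret with high probability. The run count keeps the same form when the importances must be learned. The lower bounds use specially chosen feasible sets or trends.

*Key words and phrases.* Bayesian optimization, effect sparsity, Gaussian process, sequential design, tractability.

## 1. Introduction

Calibrating a simulator means minimizing a loss over many parameters, at the price of one run per evaluation. Usually a few parameters dominate, and the others have small, unequal effects. Jeong and Byon (2026) refer to these features as *effect sparsity* and *effect imbalance*. Their Bayesian optimization (BO) method ranks parameters by total Sobol' indices and concentrates the search on the leading ones.

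Their analysis treats the loss as a Gaussian process (GP) sample path, assumes that the $d_I$ influential parameters are known, and freezes the rest. The resulting bound on average regret contains a term proportional to $\rho_{\max}(D-d_I)$, where $\rho_{\max}$ measures the largest minor effect. No budget reduces this term. Optimizing all $D$ parameters removes it, but the standard rates then depend on $D$ exactly as if every parameter were influential. The dimension that enters the theory thus jumps from $d_I$ to $D$ as soon as $\rho_{\max}>0$.

This leaves open the question on which the approach rests: *how many influential parameters is a given collection of weak ones worth?* We answer it for noise-free evaluations and radial Matérn priors with $\nu>2$. We count simulator runs only, and we take the worst case over feasible sets and known trends.

- We give a design that reaches error $\varepsilon$ in $D^{O(\bar d)}\log^4(2/\varepsilon)$ runs, where $\bar d$ is an explicit function of the importances. With high probability, its cumulative regret is at most $D^{O(\bar d)}$ at every horizon (Theorem 4.1).
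- We prove a lower bound for all designs (Theorem 4.2). The two exponents agree up to logarithmic factors under effect sparsity, and also for every two-level importance profile (Corollary 4.3).
- We show that the importances can be learned at polynomial overhead, given an upper bound on $\bar d$ (Theorem 4.4).

Section 2 illustrates the answer, and Section 3 discusses earlier work. Section 4 presents the design and the theorems. Section 5 compares optimization with global emulation, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2. Motivating example

Take $\nu=5/2$, the smoothness that Jeong and Byon (2026) use for a building energy model. Let a fixed number of parameters have importance one, and let all others have importance $\rho=D^{-\alpha}$. Table 1 follows from Corollary 4.3(c).

TABLE 1. *Runs needed for error $1/D$ on the least favorable problem, $\nu=5/2$*

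| Importance $\rho=D^{-\alpha}$ | Number of runs |
|---|---|
| $\alpha\ge5/6$ | $D^{O(1)}$ |
| $1/2\le\alpha<5/6$ | $\exp\big(D^{(5-6\alpha)/7+o(1)}\big)$ |
| $0\le\alpha\le1/2$ | $\exp\big(D^{1-10\alpha/7+o(1)}\big)$ |

Polynomial cost therefore persists while the residual $\rho D$ grows as fast as $D^{1/6}$. Lengthscales of order $\sqrt D$ correspond to $\alpha=1/2$, where $D$ weak parameters are worth about $D^{2/7}$ influential ones.

The following heuristic, which is not used in the proofs, explains the middle row. Put $a=\rho\sqrt D$ and consider $e^{cD}$ well-separated candidates. About $\exp(\eta\sqrt D/a)$ of them lie within $\eta$ of the minimum. A surrogate of degree $p$ costs $D^p$ runs and has pointwise error $t\approx(a/\sqrt p)^\nu$.

Over $e^H$ candidates, the largest error is about $t\sqrt H$. Elimination therefore reduces $H$ to $t\sqrt{HD}/a$. With fewer candidates the largest error is smaller, so elimination can be repeated *without new runs*, until $H\approx t^2D/a^2$. Equating this with $p$ gives $p^{\nu+1}\approx Da^{2\nu-2}$.

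## 3. Literature review

Most regret analyses of BO descend from the information-gain bound of Srinivas et al. (2010). For Matérn kernels in fixed dimension, the gain after $N$ runs has order $N^{D/(2\nu+D)}$ (Janz, Akhavan and Tsybakov (2026)). The minimax noise-free error over the native space has order $N^{-\nu/D}$ (Bull (2011)). Lengthscales do not affect these exponents.

Dimension reduction avoids this dependence when the loss depends on only a few variables or directions (Chen, Castro and Krause (2012), Wang et al. (2016)). When the discarded variables have some influence, the bounds retain a residual term (Li et al. (2017), Shen and Kingsford (2023), Jeong and Byon (2026), Qian et al. (2026)).

Optimization can be easier on average than in the worst case (Wasilkowski (1992)). For GP sample paths, Grünewälder et al. (2010) obtain rates that allow a general mean, with exponents that deteriorate with $D$. De Freitas, Smola and Zoghi (2012) and Iwazaki (2025) exploit curvature at the optimum, with the dimension held fixed. Wüthrich, Schölkopf and Krause (2021) treat very large domains and guarantee a fraction of the optimal value.

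Hvarfner, Hellsten and Nardi (2024) show empirically that lengthscales of order $\sqrt D$ work well. Summability conditions on coordinate weights are classical for integration (Sloan and Woźniakowski (1998)). We know of no earlier result that identifies such a threshold, or the exponents in Table 1, for Matérn optimization.

Several of our tools are borrowed. Maximum-variance batches followed by elimination appear in Li and Scarlett (2022). Hierarchies of covers appear in Contal, Malherbe and Vayatis (2015). Lemma A.1 adapts the resampling argument of Ding, Eldan and Zhai (2015, Lemma 2.3), and the shift in Lemma B.3 is related to their Lemma 2.2. Our repeated elimination resembles the iterated localization of Koltchinskii and Panchenko (2000). Theorem 4.4 uses quadratic variations (Istas and Lang (1997)) and randomized rounding as in Impagliazzo et al. (2022).

## 4. Methodology

### 4.1. Problem formulation

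Fix $\nu>2$, $\delta\in(0,1)$ and $D\ge2$. Positive constants $c,C,C_1,\dots$ depend only on $\nu$ and $\delta$.

Let $g$ be a centered stationary GP on $\mathbb R^D$ with the radial Matérn kernel of unit variance and unit lengthscale,
$$K(u)=\mathbb E\,e^{-\Lambda\|u\|^2}.$$
Here $\nu/(2\Lambda)$ is a standard gamma variable with shape $\nu$. Consequently,
$$P(\Lambda\ge s)\le Cs^{-\nu}\ \ (s>0),\qquad P(\Lambda\ge s)\ge cs^{-\nu}\ \ (s\ge1),\qquad 1-K(u)\asymp\min(\|u\|^2,1).\tag{1}$$

The loss is
$$f(\theta)=m(\theta)+g(w_1\theta_1,\dots,w_D\theta_D),\qquad\theta\in[0,1]^D,$$
where $m$ is a known continuous trend. We call $w_k$ the *importance* of parameter $k$ and label the parameters so that $1\ge w_1\ge\dots\ge w_D>0$.

The goal is to minimize $f$ over a known nonempty compact set $\Theta\subseteq[0,1]^D$. This set can express constraints or discrete levels, and the trend can express a penalty or a cheap approximate model. The usual case $\Theta=[0,1]^D$, $m=0$ is included.

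A *design* chooses runs $\theta^{(1)},\theta^{(2)},\dots\in[0,1]^D$ sequentially, possibly at random, and observes $f$ exactly. It *succeeds at accuracy $\varepsilon$* if its last run lies in $\Theta$ and has loss at most $\min_\Theta f+\varepsilon$. For runs in $\Theta$, the cumulative regret is
$$R_N=\sum_{n\le N}\big(f(\theta^{(n)})-\min_\Theta f\big).$$

Let $n(w)$ be the least budget such that, for every $\Theta$ and $m$, some design succeeds at accuracy $1/D$ with probability at least $1-\delta$.

### 4.2. Importance quantification via effective dimension

Put
$$\kappa=2-\frac2\nu,\qquad A_p=\sum_{k>p}w_k^\kappa,\qquad\sigma_p^2=\sum_{k>p}w_k^2.$$
The upper and lower *effective dimensions* are
$$\bar d(w)=\min\big\{p\in\{1,\dots,D\}:\ \min(A_p^\nu,D)\,\max(\sigma_p^2,1)^\nu\le p^{\nu+1}\big\},\tag{2}$$
$$\underline d(w)=\max_{k\le D}\ \max\big\{(kw_k^\kappa)^{\nu/(\nu+1)},\ kw_k^{2\nu/(\nu+1)}\big\}.\tag{3}$$

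These quantities can be read in terms of sensitivity analysis. Let $V_k$ be the prior expectation of the unnormalized total Sobol' index of parameter $k$ for $f-m$, under uniform inputs. Then $V_k=\mathbb E[1-K(w_k(U-U')\mathbf e_k)]$ for independent uniform $U,U'$, so $V_k\asymp w_k^2$ by (1). Hence $A_0\asymp\sum_kV_k^{1-1/\nu}$. For $\nu=5/2$, the relevant summary of the indices is the sum of their $3/5$ powers.

### 4.3. Sequential design with bottom-up elimination

We work in scaled coordinates $x_k=w_k\theta_k$, write $X$ for the image of $\Theta$, and regard $f$ as a function of $x$. Balls are closed and Euclidean.

Set $p=\bar d(w)$, $\bar\sigma=\max(\sigma_p,1)$ and
$$b_i=4^{-i},\qquad t_i=C_1\Big(\frac{\bar\sigma b_i}{\sqrt p}\Big)^\nu,\qquad e_i=C_2D2^{-i},$$
$$Q_i=C_3\,p\log D+2\log(i+1),\qquad H_{ij}=4^{(2\nu+1)j}Q_i,\qquad u_{ij}=2t_i\sqrt{H_{ij}}.$$
The constants $C_1,C_2,C_3$ are chosen sufficiently large, in that order.

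**Algorithm 1** (Bottom-up elimination). Start with $\Omega=X$. For rounds $i=0,1,2,\dots$:

1. *Trim.* Remove from $\Omega$ every point whose posterior mean exceeds the smallest posterior mean on $\Omega$ by more than $2e_i$.
2. *Sample.* Run points of $\Omega$ one at a time, each maximizing the variance of $f$ given the earlier points of this round. Make at least one run. Stop when this variance is at most $t_i^2$ throughout $\Omega$.
3. *Eliminate.* Choose $J\ge1$ such that $X$ can be covered by at most $e^{H_{iJ}}$ balls of radius $b_{i+J}$. For $j=J,J-1,\dots,1$:
   - Cover $\Omega$ by at most $e^{H_{ij}}$ balls of radius $b_{i+j}$. If this is impossible, abort and repeat the last run thereafter.
   - Call the nonempty intersections of these balls with $\Omega$ *cells*. For each cell $B$, compute $v(B)=\mathbb E[\min_Bf\mid\text{data}]$.
   - Replace $\Omega$ by the union of the cells with $v(B)\le\min_{B'}v(B')+2u_{ij}$.

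The integer $J$ exists because the logarithm of the covering number grows at most linearly in $J$, while $H_{iJ}$ grows exponentially.

Step 3 uses no runs. It moves from fine cells to coarse ones, and each pass leaves few enough cells to justify a narrower confidence band in the next.

### 4.4. Regret bound analysis

**THEOREM 4.1.** *In the model of Section 4.1, let $w$, $\Theta$ and $m$ be arbitrary. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_N\le D^{C\bar d(w)}\qquad\text{for all }N.$$
*For each $\varepsilon\in(0,1]$, it can be stopped after at most $D^{C\bar d(w)}\log^4(2/\varepsilon)$ runs so that it succeeds at accuracy $\varepsilon$ with probability at least $1-\delta$.*

The average regret thus tends to zero at rate $1/N$, although every parameter has positive influence. No curvature at the minimizer or regularity of $\Theta$ is assumed. The next theorem limits what any design can achieve.

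**THEOREM 4.2.** *For every $w$ there is a finite set $\Theta$ with the following property. If $m=0$, every design with $n\ge3$ runs succeeds at accuracy $1/D$ with probability at most*
$$\frac1n+C\sqrt{\frac{\log n}{\underline d(w)}}.$$
*For every $\delta'>0$, the same bound plus $\delta'$ holds for $\Theta=[0,1]^D$ and a suitable Lipschitz trend.*

The design in Theorem 4.2 may know $w$ and may run the simulator outside $\Theta$. Together, the two theorems give our main result.

**COROLLARY 4.3.** *In the model of Section 4.1, the following hold.*

*(a) (Any profile.) For every $w$,*
$$c\Big(\frac{A_0}{\log D}\Big)^{\nu/(\nu+1)}-C\le\log n(w)\le C(1+A_0^2)\log D.$$
*Hence $n(w)$ is polynomial in $D$ if $A_0$ is bounded. It is at most quasi-polynomial if and only if $A_0$ is at most polylogarithmic.*

*(b) (Effect sparsity with arbitrary imbalance.) Suppose that $w_k\ge\alpha_0$ for $k\le d_I$ and that $\sum_{k>d_I}w_k^2\le1$. With $d_{NI}=A_{d_I}^{\nu/(\nu+1)}$,*
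$$c\Big(\alpha_0^2d_I+\frac{d_{NI}}{\log D}\Big)-C\le\log n(w)\le C(1+d_I+d_{NI})\log D.$$

*(c) (Two levels.) Suppose that $w_k=1$ for $k\le d_I$ and $w_k=\rho\in(0,1]$ otherwise. With $d_{NI}=\max\{(D\rho^\kappa)^{\nu/(\nu+1)},D\rho^{2\nu/(\nu+1)}\}$,*
$$c(d_I+d_{NI})-C\le\log n(w)\le C(1+d_I+d_{NI})\log D.$$

In (b) and (c), the weak parameters together cost as much as $d_{NI}$ influential ones, up to logarithmic factors.

### 4.5. Learning the importances

**THEOREM 4.4.** *Let $p\ge1$ and $\varepsilon\in(0,1]$. There is a design that knows $\nu,\Theta,m$ and $p$, but neither the importances nor their order, with the following property. It uses at most $D^{Cp}\log^C(e/\varepsilon)$ runs, and it succeeds at accuracy $\varepsilon$ with probability at least $1-\delta$ whenever $\bar d(w)\le p$.*

This design first estimates every $w_k$, so it also reports the importance of each parameter. Its pilot runs lie on the coordinate axes, possibly outside $\Theta$. We make no cumulative regret claim for it.

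## 5. Comparison with other approaches

A common strategy is to build an accurate global emulator and then optimize it. This is exponentially expensive even in the first row of Table 1.

**PROPOSITION 5.1.** *Let $\Theta=[0,1]^D$, $w_D\ge\rho$ and $\lambda=c(\rho^2/\log(2D))^\nu$. After any $n\le2^{D-1}$ runs, some point has posterior variance at least $\lambda/2$. For $N\le2^D$, the maximum information gain at nugget $\tau^2$ is at least $\frac N2\log(1+\lambda/\tau^2)$.*

Take $\nu=5/2$, $\rho=D^{-5/6}$ and fixed $d_I$. A uniform posterior standard deviation of $D^{-3}$ then requires more than $2^{D-1}$ runs for large $D$. At a fixed nugget, an average-regret bound of order $\sqrt{\text{gain}/N}$ stays above $D^{-3}$ equally long. Theorem 4.1 reaches optimization error $D^{-3}$ with polynomially many runs.

## 6. Conclusion

Under a noise-free radial Matérn model with $\nu>2$, the worst-case cost of weak parameters is governed by the sum of their importances raised to the power $2-2/\nu$.

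The results have three limitations. First, the lower bound concerns the least favorable feasible set or trend. The upper bounds cover the full cube with zero trend, but we do not prove that they are sharp there. Second, Algorithm 1 is not computationally efficient, and its constants are large. The theorems describe what is attainable and do not analyze the algorithm of Jeong and Byon (2026). Third, we assume exact evaluations and a correctly specified kernel family with known variance. Noisy evaluations and tensor-product kernels are not covered.

## 7. Significance statement

Practitioners often treat a simulator with many weak parameters as though it had only a few parameters. For a standard Gaussian process model, this study shows how far that simplification can be justified from the importances alone. It converts them into an equivalent number of influential parameters, and under effect sparsity it shows that the conversion is nearly optimal in the worst case.

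# SUPPLEMENTARY MATERIAL

We use the following standard facts for a continuous GP $h$ on a compact set; see Vershynin (2018) for (G1) and (G2).

- **(G1)** If $h$ has any continuous mean and variance at most $t^2$, then $P(|\min h-\mathbb E\min h|>u)\le2e^{-u^2/(2t^2)}$.
- **(G2)** Let $h$ be centered, with packing numbers $\mathcal N(r)$ in its $L^2$ metric. Then
$$c\,r\sqrt{\log\mathcal N(r)}\le\mathbb E\max h\le C\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds$$
(Sudakov and Dudley). Enlarging all increment variances does not decrease $\mathbb E\max h$ (Sudakov–Fernique).
- **(G3)** If $h$ is centered with unit variance and kernel $K_h$, then $\mathbb EF(h)=\mathbb E[F(h-sK_h(\cdot,x))e^{sh(x)-s^2/2}]$ for bounded measurable $F$ (Cameron–Martin).

After adaptively chosen runs, the posterior is the GP given by the usual kriging formulas at the realized points.

## A. Proof of Theorem 4.1

Write $p=\bar d(w)$ and $A=A_p$. First note that $\bar\sigma^2\le p$. Otherwise $A\ge\sigma_p^2>p$, and the left side of the inequality in (2) would exceed $p\cdot p^\nu$.

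Define $\Gamma=\sqrt{\log D}\,\big(\sqrt p+\min(A^{\nu/2},\sqrt D)\big)$. By (2) and $\bar\sigma^2\le p$,
$$t_i\,\Gamma\,b_i^{-\nu}\le2C_1\sqrt{p\log D}.\tag{A.1}$$

For $b\in(0,1]$, let $q(b)$ be the least $q\ge p$ with $\sigma_q\le b$, and put
$$M(b)=\min\Big\{\sqrt{p\log D}+\sum_{p<k\le q(b)}w_k,\ \sqrt{D\log D}\Big\}.$$
If $p<k\le q(b)$, then $b^2<\sigma_{k-1}^2\le w_k^{2/\nu}A$. Since $\nu>2$, summing a geometric series gives
$$\sum_{s\ge0}b_s^{\nu-2}\sum_{p<k\le q(b_s)}w_k\le C\sum_{k>p}w_k\big(w_k^{1/\nu}\sqrt A\big)^{\nu-2}=CA^{\nu/2}.$$
Therefore
$$\sum_{s\ge0}b_s^{\nu-2}M(b_s)\le C_0\Gamma.\tag{A.2}$$

The first lemma bounds the size of the near-optimal set $\mathcal L(\eta)=\{x\in X:f(x)\le\min_Xf+\eta\}$.

**LEMMA A.1.** *Fix $\eta>0$ and $b,\zeta\in(0,1]$. With probability at least $1-\zeta$, the set $\mathcal L(\eta)$ can be covered by at most $\exp\{C\eta M(b)/(\zeta b^2)\}$ balls of radius $2b$.*

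*Proof.* Put $q=q(b)$ and write $x=(x',x'')$ with $x'\in\mathbb R^q$. On $X$, both $\|x''\|$ and $\|x''-z''\|$ are at most $b$. Consider the kernel
$$K^\circ(x,z)=\mathbb E\big[\mathbf 1\{\Lambda\le1\}\,e^{-\Lambda(\|x'-z'\|^2+\|x''\|^2+\|z''\|^2)}\big].$$
The kernel $e^{2\Lambda x''\cdot z''}-1$ is positive semidefinite, and hence so is $K-K^\circ$. We may therefore write $f=f_1+h$, where $h$ is centered, has kernel $K^\circ$, and is independent of $f_1$.

Let $a_x=e^{-\Lambda\|x''\|^2}$, which lies in $[e^{-1},1]$ when $\Lambda\le1$. Then
$$\mathbb E(h(x)-h(z))^2=\mathbb E\Big[\mathbf 1\{\Lambda\le1\}\big\{(a_x-a_z)^2+2a_xa_z(1-e^{-\Lambda\|x'-z'\|^2})\big\}\Big].$$
It follows that
$$c\min(\|x'-z'\|^2,1)\le\mathbb E(h(x)-h(z))^2\le C(\|x''\|-\|z''\|)^2+C\min(\|x'-z'\|^2,1).\tag{A.3}$$

For either $r=p$ or $r=q$, the increments of $h$ are thus dominated by those of a constant multiple of
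$$\xi_0\|x''\|+g(x_1,\dots,x_r,0,\dots,0)+\sum_{r<k\le q}\xi_kx_k,$$
where the $\xi_k$ are standard normal variables independent of each other and of $g$. Dudley's inequality bounds the expected maximum of the middle term by $C\sqrt{r\log D}$. By Sudakov–Fernique, $\mathbb E\max_Xh\le CM(b)$.

Let $h'$ be an independent copy of $h$, and let $\mathbb E'$ average over $h'$ alone. For $\tau>0$, define
$$\Delta=\min_Xf-\mathbb E'\min_X(f+\tau h')\ge0.$$
The process $f+\tau h'$ has the same law as $f+(\sqrt{1+\tau^2}-1)h$. Hence
$$\mathbb E\Delta\le(\sqrt{1+\tau^2}-1)\,\mathbb E\max_Xh\le C\tau^2M(b).$$
Restricting the second minimum in $\Delta$ to $\mathcal L(\eta)$ gives $\tau\,\mathbb E'\max_{\mathcal L(\eta)}h'\le\eta+\Delta$.

Take $\tau^2=\eta\zeta/M(b)$. By Markov's inequality, with probability at least $1-\zeta$,
$$\mathbb E'\max_{\mathcal L(\eta)}h'\le C\sqrt{\eta M(b)/\zeta}.$$
Choose a maximal subset of $\mathcal L(\eta)$ whose projections $x'$ are $b$-separated. By (A.3) and Sudakov's inequality, its cardinality obeys the stated bound. By maximality, it is a $\sqrt2\,b$-net of $\mathcal L(\eta)$. ∎

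The second lemma bounds the cost of Step 2. We use Corollary 3.3(i) of DeVore, Petrova and Wojtaszczyk (2013). Suppose that a compact subset of the unit ball of a Hilbert space lies within distance $t$ of a subspace of dimension $k$. Select elements of the set successively, each farthest from the span of the earlier ones. After $n>k$ selections, the whole set lies within $\sqrt2\,t^{1-k/n}$ of their span.

**LEMMA A.2.** *Let a compact set $\Omega$ be covered by $L$ balls of radius $a$. Let $r\ge\nu+1$ be an integer, and put $t=C(a/\sqrt r)^\nu$ for a suitable $C$. After at most $L(D+1)^r\lceil2+\log_+(1/t)\rceil$ maximum-variance runs in $\Omega$, the posterior standard deviation is at most $4t$ on $\Omega$.*

*Proof.* Let $\omega=\sqrt{2\Lambda}\,\xi$, with $\xi$ an independent standard normal vector in $\mathbb R^D$. The map $x\mapsto e^{\mathrm i\omega\cdot x}$ is a feature map for $K$ in complex $L^2$, viewed as a real Hilbert space. The posterior standard deviation at $x$ is the distance from its feature to the span of the sampled features.

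On a ball with center $z$, write $x=z+u$ and $s=r/(4ea^2)$. Approximate the feature by
$$\mathbf 1\{\Lambda\le s\}\,e^{\mathrm i\omega\cdot z}\sum_{l<r}\frac{(\mathrm i\omega\cdot u)^l}{l!}.$$
This is a polynomial in $u$, so it ranges over a subspace of dimension at most $(D+1)^r$.

Given $\Lambda$, the mean squared Taylor remainder is at most
$$\frac{(2\Lambda a^2)^r(2r-1)!!}{(r!)^2}\le\frac{(4\Lambda a^2)^r}{r!}\le\Big(\frac\Lambda s\Big)^r.$$
By (1), the squared approximation error is therefore at most
$$\mathbb E\min\{1,(\Lambda/s)^{\nu+1}\}=\int_0^1(\nu+1)v^\nu P(\Lambda>sv)\,dv\le C's^{-\nu}\le t^2.$$

Take the sum of the $L$ subspaces and apply the cited result. For $t<1$ and the stated number of runs, $\sqrt2\,t^{1-k/n}\le\sqrt2\,e\,t<4t$. For $t\ge1$ there is nothing to prove. ∎

*Number of runs.* Unless the algorithm has aborted, round $i$ starts with a set covered by at most $e^{Q_i}$ balls of radius $4\bar\sigma b_i$, provided the pass $j=1$ of the previous round leaves a set covered by $e^{Q_{i-1}}$ balls of radius $b_{i-1}$. We verify this condition below on an event of probability at least $1-\delta$. For $i=0$, a cover by $D^p$ balls is obtained by dividing each of the first $p$ coordinates into $D$ intervals.

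Apply Lemma A.2 with $r=p+\lceil\nu\rceil$, and choose $C_1$ so that $4t\le t_i$. Under the condition above, round $i$ uses at most
$$D^{Cp}(i+1)^3\tag{A.4}$$
runs.

*Three events.* We show that each of the following fails with probability at most $\delta/3$.

(E1) In Step 1 of every round $i$, the posterior mean $\mu$ satisfies $\max_\Omega|f-\mu|\le e_i$.

At that time the posterior standard deviation on $\Omega$ is at most $t=\min(1,t_{i-1})\le Cb_i^2$, where $t_{-1}=1$. The posterior $L^2$ metric is at most $\min(2t,C\|x-z\|)$. Dudley's inequality gives
$$\mathbb E\max_\Omega|f-\mu|\le t+C\int_0^{2t}\sqrt{D\log(C\sqrt D/v)}\,dv\le CD\sqrt t\le CD4^{-i}.$$
Markov's inequality and a sum over $i$ prove the claim for large $C_2$.

(E2) Every cell $B$ in every pass $(i,j)$ satisfies $|\min_Bf-v(B)|\le u_{ij}$.

The cells are determined by the data. By (G1), a pass violates this with conditional probability at most $e^{H_{ij}}\cdot2e^{-2H_{ij}}$. The sum over $i\ge0$ and $j\ge1$ is at most $2\sum_ie^{-Q_i}\le\delta/3$ for large $C_3$.

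(E3) For all $i\ge0$ and $j\ge1$, the set $\mathcal L(4u_{ij})$ can be covered by at most $e^{H_{i,j-1}}$ balls of radius $2b_{i+j}$.

Apply Lemma A.1 with the deterministic values
$$\eta=4u_{ij},\qquad b=b_{i+j},\qquad\zeta=\frac{\delta\,2^{-j}\,b^{\nu-2}M(b)}{3C_0\Gamma}.$$
By (A.2), these failure probabilities sum to at most $\delta/3$. By (A.1), the logarithm of the resulting covering number is at most
$$C\,2^ju_{ij}\,\Gamma\,b_{i+j}^{-\nu}\le C\sqrt{p\log D}\;(2\cdot4^\nu)^j\sqrt{H_{ij}}=C\sqrt{Q_i\,p\log D}\;4^{(2\nu+1)j}.$$
The constant here does not depend on $C_3$. For large $C_3$, the last expression is at most $H_{i,j-1}$.

*Induction.* Assume (E1)–(E3), and let $x^*$ minimize $f$ on $X$. Suppose that $x^*\in\Omega$ at the start of round $i$. By (E1), Step 1 keeps $x^*$, and every point it keeps has loss at most $f(x^*)+4e_i$.

The cover required in pass $J$ exists by the choice of $J$. Suppose that the cover for pass $j$ exists and that $x^*\in\Omega$. By (E2), every cell has $v(B)\ge f(x^*)-u_{ij}$. A cell containing $x^*$ has $v(B)\le f(x^*)+u_{ij}$, so it is kept.

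Every kept cell satisfies $\min_Bf\le f(x^*)+4u_{ij}$ and has diameter at most $2b_{i+j}$. The new set $\Omega$ therefore lies within $2b_{i+j}$ of $\mathcal L(4u_{ij})$. By (E3), it can be covered by at most $e^{H_{i,j-1}}$ balls of radius $4b_{i+j}=b_{i+j-1}$.

For $j>1$, this is the cover required in the next pass. For $j=1$, it is the condition used for (A.4). Thus the algorithm never aborts, (A.4) holds for all $i$, and every run in round $i$ has regret at most $4e_i$. Hence
$$R_N\le\sum_{i\ge0}D^{Cp}(i+1)^3\cdot4C_2D2^{-i}\le D^{C'p}.$$

For accuracy $\varepsilon$, stop at the first run of round $i=\lceil\log_2(4C_2D/\varepsilon)\rceil$, or when the budget $D^{Cp}\log^4(2/\varepsilon)$ is exhausted. By (A.4), for large $C$ the former happens first on (E1)–(E3). ∎

## B. Proof of Theorem 4.2

Write $d=\underline d(w)$, and let $k$ attain the maximum in (3). Put
$$\rho=w_k,\qquad a=\rho\sqrt k,\qquad\gamma=\min(\rho,k^{-1/2}),\qquad\ell=\log n.$$
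Then $d^{\nu+1}=a^{2\nu}/\gamma^2$ and $d\le k\le\gamma^{-2}$.

We may assume that $\ell/d$ is below a small constant, since the claim is otherwise trivial. In particular, $k\ge d\ge16$. Since $\kappa<2\nu/(\nu+1)$, the inequality $d\ge1$ forces $k\rho^\kappa\ge1$. Hence $\gamma\ge1/k\ge1/D$.

For a finite set, let *gap* denote the difference between the two smallest values of $g$ on it.

**LEMMA B.1.** *There is a set $X\subseteq\{0,\rho\}^k\times\{0\}^{D-k}$ with at least two points, pairwise distances at least $a/2$, and $\mathbb E\,\mathrm{gap}\le C\gamma$.*

*Proof.* The Gilbert–Varshamov bound gives $N_0\ge e^{k/8}$ such vertices at pairwise Hamming distance at least $k/4$. List them in uniformly random order. Let $Y_N$ and $\mathrm{gap}_N$ be the minimum and the gap of $g$ on the first $N$.

Given $g$ and the set of the first $N$ points, the last of them is the minimizer with probability $1/N$. Thus $\mathbb E(Y_{N-1}-Y_N)=\mathbb E\,\mathrm{gap}_N/N$.

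There are at most $2^k$ points, and by (1) their increments have standard deviation at most $C\min(a,1)$. Therefore
$$\sum_{N=2}^{N_0}\frac{\mathbb E\,\mathrm{gap}_N}N=\mathbb E(Y_1-Y_{N_0})\le C\min(a,1)\sqrt k=C\gamma k.$$
Since $\sum_{N=2}^{N_0}1/N\ge k/16$, some $N$ and some ordering give the required set. ∎

This set lies in the scaled cube, because $w_l\ge\rho$ for $l\le k$. Let $\Theta$ be its preimage, which does not depend on $n$.

Put $s=\max(1,16\ell/a^2)$ and $t^2=P(\Lambda\ge s)$. Splitting the mixture that defines $K$ at $\Lambda=s$ gives $g=g_1+th$. Here $g_1$ and $h$ are independent, and $h$ has unit variance. Its correlation at distinct points of $X$ lies in $[0,e^{-sa^2/4}]\subseteq[0,n^{-4}]$.

By (1),
$$\frac{t^2}\ell\ge c\min\Big\{\frac1\ell,\frac{a^{2\nu}}{\ell^{\nu+1}}\Big\}\ge c\gamma^2\,\frac d\ell.\tag{B.1}$$
Since $\ell/d$ is small, it follows that $t/(4\sqrt\ell)\ge\gamma\ge1/D$.

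The next two lemmas show that no design finds a very negative value of $h$ on $X$, whereas near-optimal points typically have one.

**LEMMA B.2.** *For any design with $n$ runs, the probability that some run is a point $x\in X$ with $h(x)<-6\sqrt\ell$ is at most $1/n$.*

*Proof.* Condition on $g_1$ and on the design's own randomness, so that the design observes $h$. Let $\phi$ be a feature map of $h$.

Gram–Schmidt applied to the features of the runs gives orthonormal vectors $\psi_1,\dots,\psi_n$, with $\psi_i=0$ for a redundant run. Each $\psi_i$ is determined before the $i$th value is seen. The posterior mean after $i$ runs is
$$\mu_i(x)=\sum_{l\le i}\xi_l\langle\psi_l,\phi(x)\rangle,$$
where the innovations $\xi_l$ are standard normal. Put $S_i(x)=\sum_{l\le i}\langle\psi_l,\phi(x)\rangle^2$.

Call $x\in X$ *exposed at step $i$* if $S_{i-1}(x)\le1/n<S_i(x)$. This event is also determined before the $i$th value is seen. Every point of $X$ that is run becomes exposed at some step, because it has $S_n(x)=1$.

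Fewer than $2n^2$ points are ever exposed. Indeed, the Gram matrix of any $2n^2$ points of $X$ has norm at most $1+2n^{-2}\le2$. The sum of $S_n(x)$ over them is thus at most $2n$, whereas it would exceed $2n$ if all were exposed.

If $x$ is exposed at step $i$, Cauchy–Schwarz gives $|\mu_{i-1}(x)|\le\max_l|\xi_l|$. This maximum exceeds $3\sqrt\ell$ with probability at most $2n\cdot n^{-9/2}$.

Given the first $i-1$ values, $h(x)-\mu_{i-1}(x)$ is centered normal with variance at most one. The expected number of exposed points at which it falls below $-3\sqrt\ell$ is therefore at most $2n^2\cdot n^{-9/2}$. The two bounds sum to at most $4n^{-5/2}\le1/n$. ∎

**LEMMA B.3.** *The probability that some $x\in X$ satisfies both $g(x)\le\min_Xg+1/D$ and $h(x)\ge-6\sqrt\ell$ is at most $C\gamma\sqrt\ell/t$.*

*Proof.* Let $F_x$ be this event for a given $x$. Let $G_x$ be the event that $x$ is the minimizer and the gap is at least $t/(4\sqrt\ell)$.

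Replace $h$ by $h-\ell^{-1/2}K_h(\cdot,x)$. This lowers $g(x)$ by $t/\sqrt\ell$ and every other value on $X$ by at most $n^{-4}t/\sqrt\ell$. It therefore maps $F_x$ into $G_x$. On $F_x$, the weight in (G3) is at least $e^{-7}$, so $P(F_x)\le e^7P(G_x)$.

The events $G_x$ are disjoint. By Markov's inequality and Lemma B.1,
$$\sum_xP(F_x)\le e^7P\big(\mathrm{gap}\ge t/(4\sqrt\ell)\big)\le C\gamma\sqrt\ell/t.\qquad∎$$

A successful last run falls under the event of Lemma B.2 or that of Lemma B.3. With (B.1), this proves the first claim.

For the second claim, take $m(\theta)=B\,\mathrm{dist}(\theta,\Theta)$ on the full cube. Matérn paths with $\nu>2$ are continuously differentiable. For large $B$, the function $f-m$ is therefore $B$-Lipschitz with probability at least $1-\delta'$. On that event, moving a point to its nearest neighbor in $\Theta$ does not increase $f$. Moving the last run in this way turns a successful design for the cube into a successful design for $\Theta$. ∎

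## C. Proof of Corollary 4.3

Theorem 4.1 gives $\log n(w)\le C\bar d(w)\log D$. Apply Theorem 4.2 with $n=\max\{n(w),3,\lceil2/(1-\delta)\rceil\}$, repeating the last run if necessary. This gives $\log n(w)\ge c\,\underline d(w)-C$. It remains to bound the effective dimensions.

(a) Since $\sigma_p^2\le A_p\le A_0$, the inequality in (2) holds once $p\ge\max(A_0,1)^2$. Also $A_0\le(1+\log D)\max_kkw_k^\kappa$, so $\underline d\ge(A_0/(1+\log D))^{\nu/(\nu+1)}$.

(b) The inequality in (2) holds once $p\ge\max(1,d_I,d_{NI})$. Part (a) gives $\underline d\ge d_{NI}/(1+\log D)$. Taking $k=d_I$ in (3) gives $\underline d\ge\alpha_0^2d_I$.

(c) Let $p\ge d_I$. If $D\rho^2\le1$, the left side of the inequality in (2) is at most $(D\rho^\kappa)^\nu$. Otherwise it is at most $D(D\rho^2)^\nu$. Both are at most $d_{NI}^{\nu+1}$, so $\bar d\le1+d_I+d_{NI}$. Taking $k=d_I$ and $k=D$ in (3) gives $\underline d\ge\max(d_I,d_{NI})$. ∎

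## D. Proof of Theorem 4.4

Let $n=D^{Cp}\log^4(e/\varepsilon)$ bound the budget of Algorithm 1 at accuracy $\varepsilon/2$ and failure probability $\delta/4$, for all profiles with $\bar d\le p$. Put $\beta=c/(nD)$ for a sufficiently small $c$.

*Estimation.* Run equally spaced points on axis $k$ with spacing $\zeta$, and subtract the known trend. Put $z=w_k\zeta$, take differences of order $r=\lceil\nu\rceil+1$, and divide them by $z^\nu$. The result is a stationary Gaussian sequence with spectral density
$$c_\nu\,|2\sin(\lambda/2)|^{2r}\sum_{l\in\mathbb Z}\big(2\nu z^2+(\lambda+2\pi l)^2\big)^{-\nu-1/2},\qquad|\lambda|\le\pi.$$

Because $2r\ge2\nu+1$, this density is bounded uniformly in $z$. It increases to a limit as $z\downarrow0$. The average of $N$ squared terms thus has variance at most $C/N$, and its mean tends to a known constant $v_\nu>0$. Since $z\le\zeta$, the convergence as $\zeta\downarrow0$ is uniform in $w_k$.

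Estimate $w_k^{2\nu}$ by the average of the squared unnormalized differences, divided by $v_\nu\zeta^{2\nu}$. Take $N=\lceil C\beta^{-6}\rceil$ and $\zeta$ small enough. By Chebyshev's inequality, $|\log\hat w_k-\log w_k|\le\beta^2$ with probability at least $1-\beta^2$. The total number of pilot runs is within the stated budget.

*Rounding.* Draw $U$ uniformly from $[0,1]$, and round each $\log\hat w_k$ down to the lattice $\beta(\mathbb Z+U)$. Discard the pilot data and run Algorithm 1 with the rounded profile. Stop instead if that profile lies outside $(0,1]^D$ or has $\bar d>p$.

Let $\tilde w$ be obtained by rounding the true $w$ in the same way. The two rounded profiles differ with probability at most $D(\beta^2+2\beta)\le\delta/4$. It thus suffices to analyze Algorithm 1 with $\tilde w$.

Condition on $U$, so that $\tilde w$ is deterministic and $e^{-\beta}w_k\le\tilde w_k\le w_k$. Since $\bar d$ is monotone in the profile, $\bar d(\tilde w)\le p$.

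*Change of prior.* The spectral density of $f-m$ is proportional to
$$\prod_kw_k^{-1}\Big(2\nu+\sum_k\omega_k^2/w_k^2\Big)^{-\nu-D/2},$$
with a constant that does not depend on $w$. Put $\chi=(D+2\nu)\beta$. At any distinct points, the covariance matrices under $w$ and $\tilde w$ satisfy $e^{-\chi}\Sigma\preceq\tilde\Sigma\preceq e^\chi\Sigma$.

Consider any design with at most $2n$ distinct runs, and let $y$ be its vector of detrended observations. The log likelihood ratio of $w$ to $\tilde w$ is at most $\frac12(e^\chi-1)y^\top\Sigma^{-1}y+n\chi$. Under $w$, the quadratic form is a sum of squared innovations and has mean at most $2n$. By Pinsker's inequality, the two laws of the observations differ in total variation by at most $C\sqrt{n\chi}\le\delta/4$.

Apply this to the design that runs Algorithm 1 first with $\tilde w$ and then afresh with $w$. Let $F$ be the event that the first output has loss at most $\varepsilon/2$ above the second. This event is determined by the observations.

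By Theorem 4.1, $F$ has probability at least $1-\delta/4$ under $\tilde w$, and hence at least $1-\delta/2$ under $w$. Under $w$, the second output is within $\varepsilon/2$ of the minimum with probability at least $1-\delta/4$. Adding the rounding failure, the first output succeeds at accuracy $\varepsilon$ with probability at least $1-\delta$. ∎

## E. Proof of Proposition 5.1

Given $\Lambda$, the matrix $(e^{-\Lambda\|x-z\|^2})$ on $\{0,\rho\}^D$ is a tensor power of a $2\times2$ matrix. Its least eigenvalue is $(1-e^{-\Lambda\rho^2})^D$, which is at least $1/2$ when $\Lambda\ge\log(2D)/\rho^2$.

By (1), the covariance matrix of $g$ on these $2^D$ points is at least $\lambda I$. Its principal submatrices give the bound on the information gain.

Conditioning on $n$ runs subtracts a matrix of rank at most $n$. The posterior covariance therefore has trace at least $(2^D-n)\lambda\ge2^D\lambda/2$, and some diagonal entry is at least $\lambda/2$. ∎
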